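# THE COST OF AVOIDING DIVERGING COMPONENTS IN THE CANDECOMP/PARAFAC MODEL FOR $p\times q\times 2$ ARRAYS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diverging components in the real Candecomp/Parafac (CP) model can be excluded by requiring that the norm of the vector of component weights be at most $M$ times the norm of the data array. We determine how much fit this costs for $p\times q\times2$ arrays and large $M$. The largest increase in relative error, over all arrays, sizes, and numbers of components, is of exact order $(\log\log M/\log M)^{1/2}$. For Gaussian $p\times p\times2$ arrays we prove the following, with probability tending to one as $p\to\infty$. With $p$ components and $M$ fixed, the smallest relative error is $1/\log M$ up to powers of $\log\log M$, although its unconstrained infimum tends to zero. This remains true with up to $cp/\log M$ additional components, although an exact decomposition then exists. Finally, the smallest $M$ that permits an exact decomposition into $p+1$ components is $2^{p/2}$ up to polynomial factors.

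**Key words.** low-rank tensor approximations, Candecomp, Parafac, diverging components, matrix pencils, random matrices, free probability

**AMS subject classifications.** 15A22, 15A69, 46L54, 60B20, 62H25

## 1. Introduction

We study how well a real $p\times q\times2$ array can be approximated by a sum of $R$ rank-1 arrays of restricted size. This section recalls what is known about the unrestricted problem, introduces the restricted problem, and relates it to work on matrix pencils.

**1.1. Low-rank approximation and diverging components.** The Candecomp/Parafac (CP) model approximates an array $\underline X\in\mathbb R^{p\times q\times2}$ in the Frobenius norm $\|\cdot\|$ by

$$\underline Y=\sum_{r=1}^R\omega_r\,(a_r\circ b_r\circ c_r),\tag{1.1}$$

where $a_r,b_r,c_r$ are real unit vectors and the weights $\omega_r$ are nonnegative. The set $\mathcal S_R$ of arrays (1.1) need not be closed, so a best approximation need not exist; see De Silva and Lim [10]. When none exists, every minimizing sequence has unbounded weights; see Krijnen, Dijkstra, and Stegeman [14]. One then speaks of diverging components.

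Stegeman [18] divided the problem for generic $p\times q\times2$ arrays into nine cases. For each, he proved or conjectured that a best approximation exists almost everywhere, on a set of positive volume, or on a set of zero volume. Proofs of the conjectures, partly conditional on a second-order hypothesis, appear in [19]. The classification rests on the following result of ten Berge and Kiers [21].

PROPOSITION 1.1. *For $p>q$, almost every real $p\times q\times2$ array has rank $\min(p,2q)$. Almost every real $p\times p\times2$ array has rank $p$ or $p+1$.*

We call an array *Gaussian* if its entries are independent, identically distributed, centered normal variables. The probability that a Gaussian $p\times p\times2$ array has rank $p$ tends to zero as $p\to\infty$; see Bergqvist and Forrester [6].

**1.2. The CP model with bounded weights.** It is noted in [18] that constraints can prevent diverging components at some loss of fit. The classification does not indicate how large this loss is. Nor does it indicate whether a best approximation, when it exists, has weights of usable size.

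The most direct constraint is a bound on $\omega=(\omega_1,\dots,\omega_R)$. For $\underline X\ne0$ we define

$$e_R(\underline X,M)=\min\left\{\frac{\|\underline X-\underline Y\|}{\|\underline X\|}:\ \underline Y\text{ as in (1.1)},\ \|\omega\|\le M\|\underline X\|\right\}.\tag{1.2}$$

The minimum exists by compactness. This is the bounded-norm CP problem for which Phan, Tichavský, and Cichocki [16] developed algorithms. A lower bound for (1.2) applies to every constraint, penalty, or stopping rule that keeps $\|\omega\|$ below $M\|\underline X\|$.

Let $e_R(\underline X)$ be the infimum without the constraint. We call $e_R(\underline X,M)-e_R(\underline X)$ the *loss of fit*. For a fixed array it decays at least like a power of $M$. The exponent is controlled by the order of approximation, for which bounds were given by Lehmkuhl and Lickteig [15] and, for certain classes of arrays, by Ganesh, Koiran, and Oliveira [12]. These bounds grow with the size of the problem, and they give no information when $M$ is fixed and the array is large. The sensitivity of the components to perturbations is a different quantity, studied for random arrays in [5].

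**1.3. Matrix pencils and approximate diagonalization.** Suppose $p=q=R$ and the slice $Y_1$ is nonsingular. Then (1.1) amounts to a diagonalization of $Y_1^{-1}Y_2$ over the real field. Davies [9] showed that every $n\times n$ contraction is within $\eta$ of a complex matrix with eigenvector condition number at most $(n/\eta)^{(n-1)/2}$. Banks et al. [3] improved this to $4n^{3/2}(1+1/\eta)$. In the real CP model the eigenvalues must be real as well. This leads to exponential growth, of the kind known for real Vandermonde matrices; see Beckermann [4].

Our upper bounds combine a block version of the triangular perturbation argument with the staircase reduction of Van Dooren [22]. Their independence of the dimensions has an algebraic precedent in Elek [11]. His results imply that a pencil over a finite field splits into pieces of bounded size after a small fraction of its dimensions is discarded. Our lower bounds for Gaussian arrays compare logarithms of determinants through singular values, as in Girko's method [13].

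We state the results in section 2. Section 3 treats arbitrary arrays, section 4 approximations of Gaussian arrays, and section 5 exact decompositions. Section 6 discusses consequences and open questions.

## 2. Bounded low-rank approximation of $p\times q\times2$ arrays

We assume $p\ge q$ and write

$$L=\log M.$$

The letters $c,C,M_0$ denote positive constants that may change between occurrences. They are absolute unless stated otherwise. *With high probability* means with probability tending to one as $q\to\infty$.

THEOREM 2.1. *For $M\ge M_0$,*

$$c\sqrt{\frac{\log L}{L}}\ \le\ \sup\big(e_R(\underline X,M)-e_R(\underline X)\big)\ \le\ C\sqrt{\frac{\log L}{L}},$$

*where the supremum is over all $p,q,R$ and all nonzero $\underline X\in\mathbb R^{p\times q\times2}$.*

Thus $M=\exp(C\varepsilon^{-2}\log(1/\varepsilon))$ always suffices to come within $\varepsilon$ of the infimum, however many components diverge. The next theorem shows that exponentially large weights are also needed for typical square arrays, with a different exponent.

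THEOREM 2.2. *Fix $M\ge M_0$, and let $\underline X$ be a Gaussian $p\times p\times2$ array. With high probability, for all $p\le R\le(1+c/L)p$,*

$$\frac{c}{L(\log L)^{3/2}}\ \le\ e_R(\underline X,M)\ \le\ \frac{C(\log L)^{3/2}}{L}.$$

By Proposition 1.1, $e_R(\underline X)=0$ almost surely for $R>p$. Also $e_p(\underline X)\le p^{-1/2}$, as is seen by deleting the horizontal slice of smallest norm. Hence the error in Theorem 2.2 is asymptotically all loss of fit.

COROLLARY 2.3. *Let $\underline X$ be a Gaussian $p\times q\times2$ array with $p/q\to\gamma\in[1,\infty)$. There are $c,M_0$, depending on $\gamma$, such that for fixed $M\ge M_0$, with high probability,*

$$e_R(\underline X,M)-e_R(\underline X)\ge\frac{c}{L^4(\log L)^6}\qquad\text{for all }q\le R\le(1+c/L)q.$$

For exact decompositions we obtain the exponential rate itself. Let $M_R(\underline X)$ be the smallest $M$ with $e_R(\underline X,M)=0$, or infinity if there is none.

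THEOREM 2.4. *Let $\underline X$ be a Gaussian $p\times q\times2$ array with $q\le p\le2q$. With high probability,*

$$M_{q+r}(\underline X)\ge c\,(r/q)^6\,2^{q/(2r)}\qquad\text{for all }1\le r\le q.\tag{2.1}$$

*If $p\in\{q,q+1\}$, then with high probability also $M_{q+1}(\underline X)\le q^C2^{q/2}$.*

Table 2.1 compares these results with the classification in [18]. Case 4, in which a square array has rank $p\le R$, has vanishing probability and is omitted.

TABLE 2.1. *Loss of fit for large Gaussian arrays with $p/q$ convergent and $R\le(1+c/L)q$, up to constants and powers of $\log L$.*

| Case | Format | $R$ | Existence, as stated in [18] | Loss of fit |
|---|---|---|---|---|
| 1 | $p=q$ | $R>p$ | almost everywhere | $L^{-1}$ |
| 2 | $p=q$ | $R=p$ | zero volume | $L^{-1}$ |
| 6, 7 | $p>q$ | $R>q$ | almost everywhere | between $L^{-4}$ and $L^{-1/2}$ |
| 8 | $p>q$ | $R=q$ | positive volume | between $L^{-4}$ and $L^{-1/2}$ |
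| 3, 5, 9 | $p\ge q$ | $R<q$ | positive volume | at most $L^{-1/2}$ |

We use the following notation. The singular values of a matrix are $\sigma_1\ge\sigma_2\ge\cdots$, their maximum is $\|\cdot\|_2$, and their sum is $\|\cdot\|_*$. For an array with slices $X_1,X_2$ and for $z\in\mathbb C^2$, let

$$X(z)=z_1X_1+z_2X_2,\qquad\|\underline X\|_2=\|[X_1\,|\,X_2]\|_2.$$

For unit $z$ we have $\|X(z)\|_2\le\|\underline X\|_2$. Rows and columns of an array are those of both slices simultaneously. Deleting rows or columns in (1.1) does not increase any weight.

## 3. The loss of fit for arbitrary arrays

We call an $n\times n\times2$ array *$m$-triangular* if, after orthogonal transformations of rows and columns, it is block upper triangular with at most $m$ square diagonal blocks of the form $G_j\circ c_j$. Here $G_j$ is a matrix and $c_j\in\mathbb R^2$ is a unit vector. The weights needed for such an array can be bounded in terms of the number of blocks, whatever their sizes.

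LEMMA 3.1. *Let $\underline Y$ be $m$-triangular with $\|\underline Y\|_2\le1$, and let $0<\eta\le1$. There is an array $\underline Y'$ with $\|\underline Y-\underline Y'\|\le2\eta\sqrt n$ that is a sum of $n$ components, each of weight at most $(3m/\eta)^{5m}$.*

*Proof.* Obtain $G_j'$ from $G_j$ by raising all singular values below $\eta$ to $\eta$. Rotate the $c_j$ one at a time, by angles at most $\eta$, so that the lines spanned by the resulting vectors $c_j'$ make angles at least $\eta/m$. This is possible because the earlier choices exclude a set of angles of measure at most $2\eta(m-1)/m$. Let $\underline Y'$ have diagonal blocks $G_j'\circ c_j'$ and agree with $\underline Y$ elsewhere. Then $\|\underline Y-\underline Y'\|\le2\eta\sqrt n$. For real unit $z$, the strictly block upper triangular part of $Y'(z)$ has spectral norm at most 2, and $\|Y'(z)\|_2\le3$.

Fix $j$, let $z_j$ be a real unit vector orthogonal to $c_j'$, and put $T=Y'(z_j)$. The $j$th diagonal block of $T$ is zero. The others have inverses of spectral norm at most $\kappa=2m/\eta^2$. By the finite Neumann series, the principal submatrices $T_{<j}$ and $T_{>j}$ before and after block $j$ have inverses of spectral norm at most $(2\kappa)^{m-1}$. Hence

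$$V_j=\begin{bmatrix}-T_{<j}^{-1}T_{<j,j}\\ I\\0\end{bmatrix},\qquad U_j^T=\begin{bmatrix}0&I&-T_{j,>j}T_{>j}^{-1}\end{bmatrix}$$

have spectral norm at most $(2\kappa)^m$. They satisfy $Y'(z_j)V_j=0$ and $U_j^TY'(z_j)=0$.

For $i\ne j$, the linear function $U_i^TY'(z)V_j$ vanishes at $z_i$ and $z_j$, and hence identically. By triangularity, $U_j^TY'(z)V_j=(c_j'^{\,T}z)G_j'$. The matrices $[U_1|U_2|\cdots]$ and $[V_1|V_2|\cdots]$ are unit triangular, so they block diagonalize $\underline Y'$. It follows that

$$\underline Y'=\sum_jH_j\circ c_j',\qquad H_j=Y'(c_j')\,V_j\,(G_j')^{-1}U_j^T\,Y'(c_j').$$

The ranks of the $H_j$ sum to $n$, and $\|H_j\|_2\le9\eta^{-1}(2\kappa)^{2m}\le(3m/\eta)^{5m}$. Their singular value decompositions give the components. ∎

We say that an $n\times n\times2$ array has *deficiency* $t\ge1$ if some subspace $\mathcal V\subseteq\mathbb R^n$ satisfies

$$\dim(Y_1\mathcal V+Y_2\mathcal V)\le\dim\mathcal V-t.$$

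LEMMA 3.2. *Let $\underline Y$ have deficiency $t$ and $\|\underline Y\|_2\le s$, and let $0<\eta\le1$. Then $\underline Y$ is within $2\eta s\sqrt n$ of a sum of $n$ components, each of weight at most*

$$s\left(\frac{9n}{t\eta}\right)^{15n/t}.$$

*Proof.* By Lemma 3.1, it suffices to show that $\underline Y$ is $m$-triangular with $m\le3n/t$. Let $k=\dim\mathcal V$. In suitable orthonormal bases,

$$\underline Y=\begin{bmatrix}\underline A&*\\0&\underline B\end{bmatrix},$$

where $\underline A$ has $(k-t)\times k$ slices and $\underline B$ has $(n-k+t)\times(n-k)$ slices.

Consider an array with $a\times(a+t)$ slices, $a\ge1$, and put $b=\min(a,t)$. Take a $b$-dimensional subspace of the kernel of its second slice for the first $b$ columns. Take a $b$-dimensional subspace containing its image under the first slice for the first $b$ rows. This splits off a diagonal block with zero second slice, and leaves an array with $(a-b)\times(a-b+t)$ slices.

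After $\lceil(k-t)/t\rceil$ such steps, all rows of $\underline A$ are used and $t$ columns remain. The transposed procedure, applied to $\underline B$ from the lower right corner, takes $\lceil(n-k)/t\rceil$ steps and leaves $t$ rows. The remaining rows and columns meet in a zero diagonal block. There are at most $n/t+2\le3n/t$ blocks in total. ∎

*Proof of Theorem* 2.1. *Upper bound.* The closure of $\mathcal S_R$ is a cone, so a point of it nearest to $\underline X$ has norm at most $\|\underline X\|$. It therefore suffices to prove the following for $0<\varepsilon\le1/2$: every $\underline Y$ of norm 1 in this closure is within $3\varepsilon$ of an array (1.1) with

$$\log\|\omega\|\le C\varepsilon^{-2}\log(1/\varepsilon).\tag{3.1}$$

Put $n=R$. By adding zero rows and columns we may assume $p,q\ge n$. Apply a QR factorization to the first component matrix of an array in $\mathcal S_n$ and a QL factorization to the second. Its slices become $Q_aT_kQ_b^T$, where $Q_a,Q_b$ have orthonormal columns and the $T_k$ are upper triangular. By compactness, limits of such arrays have the same form. This is the generalized Schur decomposition used in [20]. So we may assume that $\underline Y$ is an upper triangular $n\times n\times2$ array.

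If $n\le8\varepsilon^{-2}$, Lemma 3.1 with $m=n$ and $\eta=\varepsilon/\sqrt n$ gives (3.1).

Otherwise put $t=\lfloor\varepsilon^2n/4\rfloor\ge\varepsilon^2n/8$. Rotate the rows so that the rows of $[Y_1|Y_2]$ are orthogonal, with decreasing norms. The first $t$ horizontal slices are $n\times2$ matrices. Together they are a sum of $2t$ components whose squared weights sum to at most 1.

The rest of the array has $\|\cdot\|_2\le t^{-1/2}$. Delete its $2t$ rows and its $2t$ columns of smallest norm. The squared error is at most $4t/n\le\varepsilon^2$. After adding $t$ zero rows, we have a square array of order $n-2t$ and deficiency $t$. Lemma 3.2, with $s=t^{-1/2}$ and $\eta=\varepsilon\sqrt{t/n}$, approximates it within $2\varepsilon$ by $n-2t$ components. We have used $n$ components in total, and (3.1) follows from $n/t\le8\varepsilon^{-2}$.

*Lower bound.* Let $n$ be a multiple of 4. Let $\underline X$ have slices $I_n$ and $J$, where $J$ is a nilpotent Jordan block. Then $e_n(\underline X)=0$ by Lemma 3.1.

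Suppose that (1.1), with $R=n$, satisfies $\|\underline X-\underline Y\|\le1/10$. Then $\|Y_1^{-1}\|_2\le10/9$, and $Z=Y_1^{-1}Y_2=J+E$ with $\|E\|\le1/4$. The spectral decomposition of $Z$ is $\sum_r\lambda_r\Pi_r$, where

$$\lambda_r=c_{2r}/c_{1r}\in\mathbb R,\qquad\Pi_r=\omega_rc_{1r}Y_1^{-1}a_rb_r^T.$$

We have $\sum_r\lambda_r^2=2\operatorname{Tr}JE+\operatorname{Tr}E^2\le\sqrt n$. So at most $n/4$ eigenvalues exceed $2n^{-1/4}$ in absolute value. Since $\sigma_{n-1}(Z)\ge3/4$, it follows that

$$(3/4)^{n/2}\le\sigma_{n/2}(Z^{n/2})\le(2n^{-1/4})^{n/2}\cdot\frac{10}9\sum_r\omega_r.$$

For large $n$ this is incompatible with $\|\omega\|\le M\|\underline X\|$ if $L\le(n\log n)/10$. In that case $e_n(\underline X,M)\ge1/(10\sqrt{2n})$. Taking $n$ of order $L/\log L$ completes the proof. ∎

## 4. The loss of fit for Gaussian arrays

In section 3, deficiency $\beta n$ was obtained by deleting rows, at a relative error of order $\sqrt\beta$. We will show that for Gaussian arrays an error of nearly order $\beta$ suffices, and that this cannot be improved. Both facts come from estimates showing that the small singular values of $X(z)$, for different $z$, belong to nearly unrelated directions.

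In sections 4.1–4.3 we put $n=p=q$ and give the entries variance $1/n$. With high probability, $n\le\|\underline X\|^2\le3n$ and $\|\underline X\|_2\le3$. Integrals $\int dz$ are over the uniform probability measure on the unit sphere of $\mathbb C^2$. Under this measure, $|w^*z|^2$ is uniform on $[0,1]$ for each unit vector $w$.

**4.1. Two estimates for circular elements.** We use the following standard facts. For (i), see Voiculescu [23] and [1, section 5.4], viewing a real Gaussian matrix as an off-diagonal block of a symmetric one. For (ii), see Shlyakhtenko [17].

PROPOSITION 4.1. (i) *Take finitely many independent $n\times n$ matrices with independent $N(0,1/n)$ entries, and a coordinate projection of rank $\lfloor\beta n\rfloor$. The normalized trace of any polynomial in these matrices and their transposes converges in probability. The limit is the trace $\tau$ of the same polynomial in free circular elements and a projection of trace $\beta$ free from them.*

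(ii) *Circular elements $g_l$ that are free from each other and from a unital $C^*$-algebra $\mathcal B$ can be realized as $g_l=u_l+v_l^*$, where*

$$u_l^*bu_{l'}=v_l^*bv_{l'}=\delta_{ll'}\tau(b)\qquad\text{for all }b\in\mathcal B.$$

Since the spectral norms remain bounded, (i) extends by polynomial approximation to expressions containing continuous functions of self-adjoint elements.

Let $x_1,x_2$ be the limits of $X_1,X_2$. We realize them on the full Fock space as $x_k=\ell(e_k)+\ell(e_k')^*$. Here $e_1,e_2,e_1',e_2'$ are orthonormal, $\ell$ denotes left creation, and $\tau$ is given by the vacuum vector $\Omega$.

For $0<\lambda\le1$, the Marchenko–Pastur law $\mu_\lambda$ and its orthonormal polynomials are given, for $0\le\phi\le\pi$, by

$$x=1+\lambda-2\sqrt\lambda\cos\phi,\quad d\mu_\lambda=\frac{2\sin^2\phi}{\pi x}\,d\phi,\quad P_m(x)=(-1)^m\frac{\sin(m+1)\phi-\sqrt\lambda\sin m\phi}{\sin\phi}.\tag{4.1}$$

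The next lemma is a version of the free Wick formula; compare Biane [7].

LEMMA 4.2. *Let $S_1,S_2$ be matrices with $\sum_kS_k^*S_k=I$ and $\sum_kS_kS_k^*=\lambda I$, and let $T=\sum_kS_k\otimes x_k$. For a unit vector $\xi$, the spectral measure of $T^*T$ at $\xi\otimes\Omega$ is $\mu_\lambda$, and*

$$P_m(T^*T)(\xi\otimes\Omega)=\lambda^{-m/2}\sum_{k_1,l_1,\dots,k_m,l_m}S_{k_1}^*S_{l_1}\cdots S_{k_m}^*S_{l_m}\xi\otimes(e'_{k_1}\otimes e_{l_1}\otimes\cdots\otimes e'_{k_m}\otimes e_{l_m}).\tag{4.2}$$

*Proof.* Write $T=A+B^*$, with $A=\sum_kS_k\otimes\ell(e_k)$ and $B=\sum_kS_k^*\otimes\ell(e_k')$. Then $A^*A=I$ and $B^*B=\lambda I$. The vectors $\psi_m=\lambda^{-m/2}(BA)^m(\xi\otimes\Omega)$ are orthonormal and equal the right-hand side of (4.2). They satisfy $T^*T\psi_0=\psi_0+\sqrt\lambda\,\psi_1$ and

$$T^*T\psi_m=\sqrt\lambda\,\psi_{m+1}+(1+\lambda)\psi_m+\sqrt\lambda\,\psi_{m-1}\qquad(m\ge1).$$

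This is the recurrence of the $P_m$. ∎

In particular, the singular values of $X(z)$ have the same limiting distribution for every unit $z$. Its density is $\pi^{-1}\sqrt{4-s^2}$ on $[0,2]$. For Lipschitz test functions the convergence is uniform in $z$, by equicontinuity.

LEMMA 4.3. *Fix $0<\theta\le1/2$, and put*

$$\Gamma_z=(X(z)X(z)^*+\theta^2I)^{-1/2},\qquad\Delta_z=(X(z)^*X(z)+\theta^2I)^{-1/2}.$$

*With high probability, $\|\int\Gamma_z\,dz\|$ and $\|\int\Delta_z\,dz\|$ are at most $C\sqrt n\,\log^{3/2}(1/\theta)$.*

*Proof.* Expand $g(x)=(x+\theta^2)^{-1/2}$ as $\sum_m\alpha_mP_m$ in $L^2(\mu_1)$. Apply Lemma 4.2 with the scalars $S_k=z_k$. The vectors (4.2) belonging to $z$ and $w$ have inner product $|w^*z|^{2m}$, and vectors with different $m$ are orthogonal. Hence

$$\frac1n\Big\|\int\Delta_z\,dz\Big\|^2\longrightarrow\sum_{m\ge0}\frac{\alpha_m^2}{m+1}.$$

By (4.1), $|\alpha_m|\le\int_0^\pi g(4\sin^2(\phi/2))\,d\phi\le C\log(1/\theta)$. Also $\sum_m\alpha_m^2=\int g^2d\mu_1\le1/\theta$. Use the first bound for $m\le1/\theta$ and the second for the remaining terms. Transposition gives the result for $\Gamma_z$. ∎

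For the second estimate, let $d\ge2$. On binary forms in $y_1,y_2$, use the orthonormal basis $y_1^ay_2^b/\sqrt{a!\,b!}$. The adjoint of multiplication by $y_k$ is then $\partial/\partial y_k$. From now on, $S_k$ is the real $(d+1)\times d$ matrix of multiplication by $y_k/\sqrt{d+1}$ on forms of degree $d-1$. By Euler's identity, Lemma 4.2 applies with $\lambda=d/(d+1)$.

LEMMA 4.4. *There is a continuous $f\ge0$ with $\int xf\,d\mu_\lambda\le C/d^2$ such that $F=d^{-1}\sum_jf(T^*T)_{jj}$ satisfies*

$$\tau(F)=1,\qquad\tau(F^2)\le C_1\log d,$$

*with $C_1$ absolute. Moreover, for every continuous $h$,*

$$\tau\big(h(F)f(T^*T)_{ij}\big)=\delta_{ij}\,\tau(h(F)F).\tag{4.3}$$

*Proof.* For $1/d\le\phi\le2/d$, (4.1) gives $x\le C/d^2$, $d\mu_\lambda/d\phi\ge c$, and $|P_m|\le C$. Choose $f$ supported on the corresponding interval, with $\int f\,d\mu_\lambda=1$ and $f\le Cd$. The coefficients of $f=\sum_m\alpha_mP_m$ then satisfy $|\alpha_m|\le C$ and $\sum_m\alpha_m^2\le Cd$.

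The linear map $H\mapsto SHS^*$ has trace $|\operatorname{Tr}S|^2$. Therefore (4.2) gives

$$\tau(F^2)=\sum_m\alpha_m^2\,\frac{\operatorname{Tr}\Psi^m}{d^2},\qquad\Psi(H)=\lambda^{-1}\sum_{k,l}S_k^*S_lHS_l^*S_k.$$

Put $E_{kl}=y_k\,\partial/\partial y_l$. On forms of degree $d-1$ we have $(d+1)S_k^*S_l=\delta_{kl}+E_{lk}$, $\sum_kE_{kk}=d-1$, and $\sum_{k,l}E_{lk}E_{kl}=d(d-1)$. Thus

$$\Psi(H)=H-\frac1{d(d+1)}\cdot\frac12\sum_{k,l}[E_{lk},[E_{kl},H]].$$

The operator $\frac12\sum[E_{lk},[E_{kl},\cdot\,]]$ is the Casimir operator of $SU(2)$ on $d\times d$ matrices. By the Clebsch–Gordan decomposition, its eigenvalues are $j(j+1)$ with multiplicity $2j+1$, for $0\le j<d$. Hence

$$\frac{\operatorname{Tr}\Psi^m}{d^2}=\frac1{d^2}\sum_{j<d}(2j+1)\Big(1-\frac{j(j+1)}{d(d+1)}\Big)^m\le\frac1{d^2}+\frac C{m+1}.$$

Splitting the sum over $m$ at $m=d$ gives $\tau(F^2)\le C_1\log d$.

Finally, a unitary mixing of $x_1,x_2$ preserves their joint distribution. It conjugates $T^*T$ by the corresponding unitary substitution on forms of degree $d-1$, and so it leaves $F$ unchanged. The matrix on the left of (4.3) therefore commutes with an irreducible representation of $U(2)$. By Schur's lemma it is scalar, and its trace identifies the scalar. ∎

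**4.2. The lower bound in Theorem 2.2.** Let $n\le R\le n+n/(100L)$ and $\eta=1/(400L)$. Let $\underline Y$ be admissible in (1.2). The events of high probability used below depend only on $\underline X$ and $M$.

We first make the approximation nonsingular. Write

$$Y(z)=AD(z)B^T,\qquad D(z)=\operatorname{diag}(c_1^Tz,\dots,c_R^Tz),\tag{4.4}$$

where $A$ and $B$ have columns $\sqrt{\omega_r}\,a_r$ and $\sqrt{\omega_r}\,b_r$. Then $\|A\|^2=\|B\|^2=\sum_r\omega_r\le3nM$. Extend $A$, $B$, and the slices of $\underline X$ by zeros to $R\times R$ matrices. Raise all singular values of $A$ and $B$ below $1/M$ to $1/M$, and call the resulting array $\underline Y'$. This changes $\underline Y$ by at most $C\sqrt{n/M}$. So it suffices to prove the lower bound for

$$\varepsilon=\|\underline X-\underline Y'\|/\sqrt n,$$

and we may assume $\varepsilon\le\eta/100$.

*Step 1: $Y'(z)$ has many small singular values.* Let $N(z)$ be the number of singular values of $Y'(z)$ that are at most $\eta$. Let $z_0=(1,i)^T/\sqrt2$. Every *real* unit vector $c$ satisfies $|c^Tz_0|^2=1/2$ and $\int\log|c^Tz|\,dz=-1/2$. Hence

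$$\log|\det Y'(z_0)|-\int\log|\det Y'(z)|\,dz=\frac{1-\log2}2\,R\ge0.15\,n.\tag{4.5}$$

Now let $H(z)=\sum_j\log\max(\sigma_j(Y'(z)),\eta)$. By Mirsky's inequality, $H(z)$ differs from the same sum for $X(z)$ by at most $\eta^{-1}\varepsilon\sqrt{Rn}$. The sum for $X(z)$ is independent of $z$ up to $o(n)$. So any two values of $H$ differ by at most $0.03\,n$.

Let $\rho(z)$ be the minimum of $|c^Tz|$ over real unit vectors $c$. It is the smaller singular value of $[\operatorname{Re}z\,|\operatorname{Im}z]$, so $\rho(z)\ge|\operatorname{Im}\bar z_1z_2|$. Since $2\operatorname{Im}\bar z_1z_2$ is uniform on $[-1,1]$,

$$\text{the measure of }\{z:\rho(z)\le s\}\text{ is at most }2s.\tag{4.6}$$

All singular values of $Y'(z)$ are at least $\rho(z)/M^2$. Therefore

$$H(z)\ \ge\ \log|\det Y'(z)|\ \ge\ H(z)-3L\,N(z)-R\big(\log(1/\rho(z))-L\big)_+.$$

By (4.6), the last term has integral at most $2R/M$. Comparison with (4.5) gives, for $M\ge M_0$,

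$$\int N(z)\,dz\ge\frac n{30L}.\tag{4.7}$$

*Step 2: these small singular values force a large error.* We return to $n\times n$ slices. Let $\underline E$ be the leading $n\times n\times2$ subarray of $\underline X-\underline Y'$. On a subspace of $\mathbb C^n$ of dimension at least $N(z)-(R-n)$, the matrix $X(z)-E(z)$ has spectral norm at most $\eta$. Take $\theta=4\eta$ in Lemma 4.3. Then $\Gamma_z^{1/2}(X(z)-E(z))\Delta_z^{1/2}$ has spectral norm at most $1/4$ on a subspace of the same dimension.

The singular values of $\Gamma_z^{1/2}X(z)\Delta_z^{1/2}$ are $\sigma/\sqrt{\sigma^2+\theta^2}$, where $\sigma$ runs over those of $X(z)$. The limiting density of $\sigma$ is at most $2/\pi$. Hence, uniformly in $z$, at most $\theta n$ of them are below $1/\sqrt2$. It follows that $\Gamma_z^{1/2}E(z)\Delta_z^{1/2}$ has at least $N(z)-(R-n)-\theta n$ singular values above $1/3$. Thus

$$N(z)-\frac n{50L}\le3\sum_{k=1,2}\|\Gamma_z^{1/2}E_k\Delta_z^{1/2}\|_*.\tag{4.8}$$

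If $E_k=\sum_js_ju_jv_j^T$ is a singular value decomposition, then

$$\|\Gamma_z^{1/2}E_k\Delta_z^{1/2}\|_*\le\frac12\sum_js_j\,(u_j^T\Gamma_zu_j+v_j^T\Delta_zv_j).$$

The right-hand side is linear in $\Gamma_z$ and $\Delta_z$. By the Cauchy–Schwarz inequality, its integral is at most $\frac12\|E_k\|\,(\|\int\Gamma_zdz\|+\|\int\Delta_zdz\|)$. We integrate (4.8) and use (4.7) and Lemma 4.3 to obtain

$$\frac n{75L}\le C\,\varepsilon\,n\,(\log L)^{3/2}.$$

This proves the lower bound. ∎

**4.3. The upper bound in Theorem 2.2.** It suffices to take $R=n$. As in the study of nearest singular pencils [8], we turn approximate polynomial null vectors of the pencil into exact ones. We need a number of such vectors proportional to $n$, with well-conditioned coefficients.

Fix a large $d$, let $f$ and $F$ be as in Lemma 4.4, and put

$$K=2C_1\log d,\qquad\beta=\frac1{8dK},\qquad t=\lfloor\beta n\rfloor.$$

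Let $T_n=\sum_kS_k\otimes X_k$, and let $B_{jl}$ be the $n\times n$ blocks of $f(T_n^TT_n)^{1/2}$. Let $G_1,\dots,G_d$ be $n\times t$ matrices with independent $N(0,1/n)$ entries, independent of $\underline X$. Define the real matrices

$$V_j=\sum_lB_{jl}G_l,\qquad V=[V_1|\cdots|V_d],\qquad W=\begin{bmatrix}V(S_1^T\otimes I_t)\\V(S_2^T\otimes I_t)\end{bmatrix}.$$

The blocks of $[X_1|X_2]W$ are those obtained by applying $T_n$ to the stacked $V_j$. So Proposition 4.1 gives

$$\frac1n\|[X_1|X_2]W\|^2\longrightarrow\beta d\int xf\,d\mu_\lambda\le\frac{C\beta}d.\tag{4.9}$$

*Step 1: all but $o(n)$ singular values of $W$ are at least $1/4$.* We pass to the limit and separate creation from annihilation terms. This is a standard way to bound free Gaussian matrices; see, e.g., [2].

Let $b_{jl}$ be the entries of $f(T^*T)^{1/2}$. The limit of $V_j$, extended by zero columns, is $\sum_lb_{jl}g_le$, where $e$ is a projection of trace $\beta$. We have no suitable bound on the operator norm of $F$, so we multiply on the left by the contraction $Q=(1+F/K)^{-1/2}$. It satisfies

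$$QFQ\le K,\qquad\tau(Q^2F)\ge1-\tau(F^2)/K\ge1/2.$$

Write $g_l=u_l+v_l^*$ as in Proposition 4.1(ii), with $\mathcal B$ generated by $x_1,x_2,e$. The row of operators $(Q\sum_lb_{jl}g_le)_j$ splits accordingly as $Z_++Z_-$. By (4.3),

$$(Z_+^*Z_+)_{ij}=\sum_l\tau(b_{il}^*Q^2b_{jl})\,e=\delta_{ij}\,\tau(Q^2F)\,e.$$

Also,

$$Z_-Z_-^*=\beta\sum_{j,l}Qb_{jl}b_{jl}^*Q=\beta d\,QFQ\le1/8.$$

On the range of $I_d\otimes e$, the operator $Z_++Z_-$ is therefore bounded below by $1/\sqrt2-1/\sqrt8=1/\sqrt8$. The same holds without the factor $Q$.

By Proposition 4.1(i), all but $o(n)$ eigenvalues of $V^TV$ are at least $1/9$. Now

$$W^TW=\sum_k(S_k\otimes I_t)\,V^TV\,(S_k\otimes I_t)^T,\qquad\sum_kS_kS_k^T=\lambda I.$$

So all but $o(n)$ eigenvalues of $W^TW$ are at least $\lambda/9\ge1/16$, as claimed.

*Step 2: construction of the approximation.* Let $\Pi$ be the orthogonal projection onto the left singular vectors of $W$ with singular value at least $1/4$. Its rank is $(d+1)t-o(n)$, and $\Pi\le16\,WW^T$. Define $\underline X'$ by

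$$[X_1'|X_2']=[X_1|X_2](I-\Pi).$$

Then $\|\underline X'\|_2\le3$, and (4.9) gives $\|\underline X-\underline X'\|^2\le Cn/(d^2\log d)$.

Let $\mathcal V$ be the column space of $V$, so $\dim\mathcal V\le dt$. The range of $\Pi$ lies in $\mathcal V\oplus\mathcal V$ and is annihilated by $[X_1'|X_2']$. Hence

$$\dim(X_1'\mathcal V+X_2'\mathcal V)\le2\dim\mathcal V-\operatorname{rank}\Pi\le\dim\mathcal V-t+o(n).$$

With high probability, $\underline X'$ therefore has deficiency $\lceil\beta n/2\rceil$. Lemma 3.2, with $\eta=\beta$, yields an array $\underline Y$ with $n$ components such that

$$\frac{\|\underline X-\underline Y\|}{\|\underline X\|}\le\frac C{d\sqrt{\log d}},\qquad\log\frac{\|\omega\|}{\|\underline X\|}\le Cd(\log d)^2.$$

Taking $d=\lfloor cL/(\log L)^2\rfloor$ completes the proof of Theorem 2.2. ∎

The number of additional components in Theorem 2.2 is optimal up to a factor $\log L$. Indeed, adding $t$ zero rows and $t$ zero columns creates deficiency $t$. Lemma 3.2 then gives $e_{n+t}(\underline X,M)\le CL^{-2}$ once $t\ge Cn(\log L)/L$.

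**4.4. Rectangular arrays.** *Proof of Corollary* 2.3. Give the entries variance $1/q$. Write $X=[X_1|X_2]$, and likewise for other arrays. Let $\lambda_1\ge\dots\ge\lambda_{2q}$ be the eigenvalues of $X^TX$, with orthonormal eigenvectors $v_j$. With high probability, $\lambda_1\le C$ and $\lambda_q\ge0.16$. The second bound holds because the smallest singular value of the first $q$ rows tends to $\sqrt2-1$.

By Proposition 1.1, every $(R-1)\times q\times2$ array lies in the closure of $\mathcal S_R$ when $R\ge q$. Truncating the singular value decomposition of $X$ gives

$$e_R(\underline X)^2\|\underline X\|^2\le\sum_{j>R}\lambda_j+C.\tag{4.10}$$

Let $\underline Y$ attain (1.2), and put $\mathcal E=\|X-Y\|^2-\sum_{j>R}\lambda_j$. Let $\Pi$ be an orthogonal projection of rank $R$ with $Y\Pi=Y$. The numbers $m_j=\|(I-\Pi)v_j\|^2$ lie in $[0,1]$ and sum to $2q-R$. Hence

$$\mathcal E=\|X\Pi-Y\|^2+\sum_j\lambda_jm_j-\sum_{j>R}\lambda_j\ \ge\ \|X\Pi-Y\|^2+\sum_{j\le q}(\lambda_j-\lambda_q)m_j.$$

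The Marchenko–Pastur density is bounded on $[0.1,\infty)$. So for fixed $s>0$,

$$\sum_{j\le q}m_j\le Csq+\mathcal E/s+o(q).$$

The span of $v_1,\dots,v_q$ is uniformly distributed. We can therefore couple $\underline X$ with a Gaussian $q\times q\times2$ array $\underline Z$, with the same variance, such that $Z$ has this span as its row space. Then $Z=HX$ with $\|H\|_2\le\|Z\|_2/\sqrt{\lambda_q}\le8$. Since $Z-HY=Z(I-\Pi)+H(X\Pi-Y)$, we get for $s\le1$

$$\|Z-HY\|^2\le C(sq+\mathcal E/s)+o(q).$$

The array $HY$ has $R$ components, with weight vector of norm at most $CM\|\underline Z\|$. By Theorem 2.2, the left-hand side is at least $cqL^{-2}(\log L)^{-3}$. Taking $s$ to be a small multiple of $L^{-2}(\log L)^{-3}$ gives $\mathcal E\ge cqL^{-4}(\log L)^{-6}$. By (4.10), this proves the stated bound for $e_R(\underline X,M)^2-e_R(\underline X)^2$. Both errors are at most 1, so the corollary follows. ∎

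## 5. The weights of exact decompositions

We prove Theorem 2.4. In this section $n=q$ and the entries have variance 1.

*Lower bound.* Keep only the first $n$ rows, and let $R=n+r$. Write an exact decomposition as $X(z)=AD(z)B^T$, as in (4.4), and let $s=\sum_j\omega_j$. Factor $A=HA_0$ and $B=KB_0$, where $A_0,B_0$ have orthonormal rows. The $n\times n$ matrices $H,K$ are nonsingular, and $\|H\|^2=\|K\|^2=s$. We bound $|\det HK|$ from below using real $z$, and from above using $z_0=(1,i)^T/\sqrt2$.

The modulus of $\det(A_0D(z)B_0^T)$ is at most the product of the $n$ largest numbers $|c_j^Tz|$. By the inequality of arithmetic and geometric means, this product is at most

$$|\det D(z)|\,\Big(\frac1r\sum_{j=1}^R|c_j^Tz|^{-1/2}\Big)^{2r}.$$

On the real unit circle, $\log|c_j^Tz|$ has mean $-\log2$ and $|c_j^Tz|^{-1/2}$ has finite mean. Let $J$ be the mean of $\log|\det X(z)|$ on this circle. Jensen's inequality gives

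$$e^J\le|\det HK|\;2^{-n}\,(Cn/r)^{2r}.\tag{5.1}$$

The matrix $\sqrt2D(z_0)$ is unitary. Its compression $\sqrt2A_0D(z_0)B_0^T=\sqrt2H^{-1}X(z_0)K^{-T}$ therefore has at least $n-r$ singular values equal to 1. Let $\Lambda$ be the product of the $n-r$ largest singular values of $X(z_0)$. Taking spectral norms of $(n-r)$th compound matrices, we get $\prod_{j>r}\sigma_j(H)\sigma_j(K)\le2^{n/2}\Lambda$. Also $\prod_{j\le r}\sigma_j(H)\sigma_j(K)\le(s/r)^r$. With (5.1), this gives

$$(s/r)^r\ge2^{n/2}\,(cr/n)^{2r}\,e^J/\Lambda.\tag{5.2}$$

For real unit $z$, $\det X(z)^2$ is a product of independent variables $\chi_1^2,\dots,\chi_n^2$. Hence $J$ has mean $\frac12\log(n!/n)+O(1)$ and variance $O(\log n)$. So $e^J\ge\sqrt{n!}/n$ with high probability. Bounding $\Lambda^2$ by the sum of the squared moduli of all minors of order $n-r$, we find

$$\mathbb E\Lambda^2\le\binom nr^2(n-r)!\le n!\,(e^2n/r^2)^r.$$

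With probability at least $1-1/n$, $\Lambda^2$ is at most $n^2$ times this bound for all $r$. Then (5.2) yields

$$s\ge c\,n^{3/2}\,(r/n)^4\,n^{-2/r}\,2^{n/(2r)}.$$

If $\|\omega\|\le M\|\underline X\|$, then $s\le Cn^{3/2}M$. Since $n^{1/r}\le2n/r$, this proves (2.1).

*Upper bound.* By adding an independent row if necessary, we may assume $p=n+1$. Define $w(z)\in\mathbb C^{n+1}$ by

$$w(z)^T\xi=\det[X(z)\,|\,\xi]=:f_\xi(z).$$

Then $f_\xi$ is a binary form of degree $n$. The distance from $\xi$ to the column space of $X(z)$ is $|f_\xi(z)|/\|w(z)\|$. We claim that with high probability

$$\|\xi\|\le\frac{n^C}{\sqrt{n!}}\max_{z\in\mathbb C^2,\ \|z\|=1}|f_\xi(z)|\qquad\text{for all }\xi.\tag{5.3}$$

We need two estimates. Fix a unit vector $z$, and project a column of $X(z)$ onto a fixed complex subspace of dimension $m$. The result is a Gaussian vector in $\mathbb R^{2m}$, whose variances in unit directions $h$ and $ih$ sum to 1. So the eigenvalues of its covariance matrix come in pairs $\alpha_j,1-\alpha_j$. All of them are at least $\rho(z)^2$, with $\rho$ as in (4.6).

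The expected reciprocal length of this vector is convex in the $\alpha_j$, so it is at most $\mathbb E\chi_m^{-1}$. Now $\|w(z)\|$ is the product of the distances of the columns of $X(z)$ to the spans of the preceding columns. Therefore

$$\mathbb E\|w(z)\|^{-1}\le\prod_{m=2}^{n+1}\mathbb E\chi_m^{-1}=\frac{2^{-n/2}\sqrt\pi}{\Gamma((n+1)/2)}\le\frac{Cn^{1/4}}{\sqrt{n!}}.\tag{5.4}$$

For $m=2$, the length is at most $t$ with probability at most $Ct^2\min(1,t/\rho(z))^2\le Ct^{5/2}\rho(z)^{-1/2}$. If $\sigma_n(X(z))\le t$, then some column is within $t\sqrt n$ of the span of the others. By (4.6), the set of $z$ with $\sigma_n(X(z))\le t$ thus has expected measure at most $Cn^{9/4}t^{5/2}$.

Let $\sigma$ be the minimum of $\sigma_n(X(z))$ over unit $z$. If $\sigma\le t/2$ and $\|\underline X\|\le2n$, this set has measure at least $c(t/n)^2$, because it is invariant under unimodular scalars. Taking $t=n^{-9}$ and using Markov's inequality, we obtain $\sigma\ge n^{-9}/2$ with high probability.

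To prove (5.3), let $X_\zeta=X_1+\zeta X_2$ for $\zeta\in\mathbb C$, and let $u(\zeta)$ be the least squares solution of $X_\zeta u=\xi$. Differentiating the normal equations gives

$$\partial u/\partial\bar\zeta=(X_\zeta^*X_\zeta)^{-1}X_2^T(\xi-X_\zeta u).$$

Also $u(\zeta)\to0$ as $\zeta\to\infty$. Let $z_\zeta=(1,\zeta)^T/\sqrt{1+|\zeta|^2}$. The Cauchy–Pompeiu formula gives

$$\|u(0)\|\le\frac{\|\underline X\|}{\pi\sigma^2}\,\max|f_\xi|\int_{\mathbb C}\frac{dA(\zeta)}{|\zeta|\,(1+|\zeta|^2)\,\|w(z_\zeta)\|},$$

where $dA$ is area measure. Moreover, $\|\xi\|\le\|\underline X\|\,\|u(0)\|+\max|f_\xi|/\|w(1,0)\|$. The kernel $|\zeta|^{-1}(1+|\zeta|^2)^{-1}$ is integrable. So (5.4) and Markov's inequality prove (5.3).

By (5.3), $\xi\mapsto f_\xi$ is a bijection from $\mathbb R^{n+1}$ onto the real binary forms of degree $n$. For $j=1,\dots,n+1$, put $\theta_j=j\pi/(n+1)$ and $z^{(j)}=(\cos\theta_j,\sin\theta_j)^T$. The forms

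$$\ell_j(z)=\frac1{n+1}\sum_{k=0}^n\big(e^{-i\theta_j}(z_1+iz_2)\big)^{n-k}\big(e^{i\theta_j}(z_1-iz_2)\big)^k$$

are real and satisfy $\ell_j(z^{(l)})=\delta_{jl}$. Their modulus on the unit sphere is at most $2^{n/2}$.

Choose $\xi_j$ with $f_{\xi_j}=\ell_j$. The $\xi_j$ and the $w(z^{(j)})$ are dual bases, so $\sum_j\xi_jw(z^{(j)})^T=I$. Let $c_j$ be a real unit vector orthogonal to $z^{(j)}$. Since $w(z^{(j)})^TX(z^{(j)})=0$, we obtain

$$\underline X=\sum_{j=1}^{n+1}\xi_j\circ\big(X(c_j)^Tw(z^{(j)})\big)\circ c_j.$$

By (5.3), $\|\xi_j\|\le n^C2^{n/2}/\sqrt{n!}$. Since $\mathbb E\|w(z^{(j)})\|^2=(n+1)!$, with high probability all weights are at most $n^C2^{n/2}$. ∎

## 6. Discussion

For two-slice arrays, diverging components can always be avoided at a loss of fit that tends to zero with $1/M$, uniformly in the size of the array and the number of components. The convergence is logarithmically slow, both in the worst case and for large Gaussian arrays with $R\ge q$ close to $q$.

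For these Gaussian arrays, the existence of a best approximation says little about what can be attained with moderate weights. In case 1 of [18] the fit is perfect, while in case 2 diverging components are expected almost everywhere. Theorem 2.2 gives the same bounds for both. Similarly, a Gaussian $(q+1)\times q\times2$ array has rank $q+1$, but with high probability every decomposition of that length has weights of size at least $2^{q/2}$, up to polynomial factors.

The lower bounds do not depend on the algorithm. Suppose an algorithm with $R=p$ has $\|\omega\|\le k^a\|\underline X\|$ at iteration $k$, with $a$ independent of $p$. On sufficiently large Gaussian $p\times p\times2$ arrays it then needs, with high probability, at least $\exp(\varepsilon^{-1+o(1)})$ iterations to reach a fixed small relative error $\varepsilon$.

The real field is essential here. It enters (4.5) and (5.1) through the fact that all real linear forms vanish on the same circle of the Riemann sphere. Over the complex field, it follows from [3] that weights polynomial in $p$ and $1/\varepsilon$ suffice for square arrays with $R=p$.

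Several questions remain open. We have not determined the power of $\log L$ in Theorem 2.2, or the exact power of $L$ for rectangular Gaussian arrays. For Gaussian arrays with $R<q$, we have only the upper bound of Theorem 2.1 on the loss of fit. Finally, Lemma 3.2 is specific to pencils, and we do not know whether a dimension-free bound on the loss of fit exists for three or more slices.
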